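# Minmax regret p-center problem with a discrete set of scenarios: small triconnected components and a dichotomy for uncertain lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of $p$ facilities on a network with $n$ nodes and $m$ edges so as to minimize the maximal regret over $q$ scenarios, $p$ being part of the input. When the scenarios affect only the node weights, we solve the problem in $O(k\,12^k\,mnq\log(nq))$ time, where $k\ge 3$ bounds the number of edges of each 3-connected component of the network. This covers series-parallel networks and networks with few cycles in each block. To our knowledge, no algorithm with an exponent of $n$ independent of $k$ and $p$ was known, even for one scenario. The method represents each part of the network that is attached at two nodes by 2-SAT clauses. When the scenarios also affect the edge lengths and facilities may lie anywhere on the edges, we prove a dichotomy: under the Exponential Time Hypothesis, the problem is polynomial on a class of connected graphs if and only if their cyclomatic number is bounded.

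**Key words:** Robustness, Discrete scenarios, p-center location problem, Parameterized complexity.

## 1 Introduction

An emergency service usually operates several stations, and their sites are chosen long before future demands and travel times are known. The *p-center* problem models the choice of sites: it asks for $p$ points of a network that minimize the largest weighted distance from a node to its nearest facility.

Kariv and Hakimi [17] solved the case $p=1$ in $O(mn\log n)$ time and proved the general problem NP-hard. For arbitrary $p$, it can be solved in $O(n\log n)$ time on trees [20] and in $O(n^2)$ time on cacti [6]. Beyond these classes, the usual method is dynamic programming over a tree decomposition, with an exponent of $n$ that grows with the treewidth (see, e.g., [13]). This growth cannot be avoided in general, since the problem is W[1]-hard with respect to the vertex cover number [18] and to the pathwidth of planar networks [12]. For networks whose blocks have cyclomatic number at most $\mu$, Gurevich *et al.* [14] solved a related covering problem, with integer lengths and an integer radius $r$, in $O(m(6r)^{\lceil\mu/2\rceil})$ time. There too, the number of cycles appears in the exponent of an input quantity.

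Under uncertainty, a standard criterion is the maximal regret [19]. Averbakh and Berman [4] applied it to the p-center problem with interval weights. Aloulou, Kalaï and Vanderpooten [1] argued that contrasting futures are better described by a finite list of scenarios, and solved the problem with $p=1$ and $q$ weight scenarios in $O(mnq(\log n+q))$ time. They suggested the p-center problem on a tree as the next case to study. This raises a broader question: on which networks can many facilities be located efficiently under discrete scenarios?

We give two results.

- **Uncertain weights (Theorem 1).** The problem can be solved in $O(k\,12^k\,mnq\log(nq))$ time, where $k\ge3$ bounds the number of edges of each 3-connected component. For fixed $k$, locating any number of facilities thus fits within the bound of [1] for one facility. As far as we know, even for $q=1$ this is the first fixed-parameter algorithm with respect to $k$ or to the cyclomatic number, and the first $O(n^2\log n)$ algorithm for series-parallel networks. It does not improve the one-scenario bounds for trees and cacti.
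- **Uncertain weights and lengths (Theorem 2 and Corollary 1).** Here facilities may lie anywhere on the edges. Assuming the Exponential Time Hypothesis (ETH), the problem is polynomial on a class of connected graphs exactly when their cyclomatic number is bounded. We also determine the exponent of the running time on each graph, up to a constant factor.

Several ideas come from earlier work. Absorbing the scenario optima into a single minimax problem is standard [3, 4], and so are distance labels in dynamic programs for centers [10]. The closest work is that of Jansen [16], who hits a family of paths in a graph of small cyclomatic number by guessing the number of points on each chain and solving a 2-SAT formula. He also shows that hitting subtrees is W[1]-hard, so his algorithm does not extend to arbitrary connected sets. We show that, for balls of a common metric, 2-SAT describes every two-terminal subnetwork, whatever its inner structure, and that this description can be computed recursively. Our lower bounds encode a variable by the position of a facility, as in [16, 18]. Approximation algorithms for clustering under several metrics are studied in [7].

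Section 2 formulates the problem. Section 3 presents the algorithm for uncertain weights, and Section 4 treats uncertain lengths. Section 5 gives an example and Section 6 concludes.

## 2 Notations and problem formulation

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. Its *cyclomatic number* is $m-n+1$. A *point* of $G$ is given by an edge and a fraction $\xi\in[0,1]$ of the way along it. Each scenario $s$ of a set $S$, with $|S|=q$, assigns a weight $w_v^s\ge0$ to each node $v$ and a length $d_e^s>0$ to each edge $e$. We write $d^s$ for the resulting distance between points.

The set $F$ of admissible sites is either the set of all points (*absolute* case) or a nonempty set of nodes (*discrete* case). A *solution* is a nonempty set $X\subseteq F$ with $|X|\le p$. Its cost under scenario $s$, and the best cost under $s$, are

$$D^s(X)=\max_{v\in V}w_v^s\,d^s(v,X),\qquad D^{*s}=\min_X D^s(X). \tag{1}$$

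The *minmax regret p-center* problem is

$$\min_X\ \max_{s\in S}\ \big(D^s(X)-D^{*s}\big). \tag{2}$$

We ask for the value of (2) and an optimal solution. The case $q=1$ is the deterministic problem. Running times count arithmetic operations; with rational data, all numbers computed have polynomial size.

Every block of $G$ other than a single edge can be split along pairs of nodes into *split components*, each of which is a triangle, a triple edge or a simple 3-connected graph. These components form a tree in which adjacent components share a virtual edge, and each real edge lies in exactly one component. They can be found in linear time [15]. We denote by $k$ the largest number of edges, real or virtual, of a split component, with $k=3$ for a tree.

Series-parallel networks have $k=3$. If every block has cyclomatic number at most $\mu$, then $k\le\max\{3,3\mu-3\}$, because a 3-connected component is a minor of its block and has minimum degree at least 3.

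ETH states that there is $\eta>0$ such that 3-SAT with $N$ variables cannot be solved in $O(2^{\eta N})$ time. We refer to [9] for this hypothesis and for W[1]-hardness.

## 3 Solution method for uncertain weights

### 3.1 Principle

The method has four steps.

- We reduce (2) to covering problems, in which each node needs a facility within a given radius.
- We decompose the network recursively into pieces attached at two nodes.
- We describe each piece by a table of size $O(n)$. This is possible because only three facility counts matter for a piece, and each count imposes a monotone condition on two distances.
- We compute the table of a piece from those of its parts by solving 2-SAT formulas.

### 3.2 Reduction to covering problems

This subsection also applies to uncertain lengths. Let $S'\subseteq S$ contain $q'$ scenarios, and let $0\le c_s\le D^{*s}$ for $s\in S'$. Consider

$$\lambda^*=\min_X\max_{s\in S'}\big(D^s(X)-c_s\big)\ \ge 0. \tag{3}$$

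Taking $S'=\{s\}$ and $c_s=0$ gives $D^{*s}$. Taking $S'=S$ and $c_s=D^{*s}$ gives (2). For $\lambda\ge0$, a solution has value at most $\lambda$ if and only if it meets all the balls

$$\{x:\ d^s(v,x)\le(\lambda+c_s)/w_v^s\},\qquad s\in S',\ v\in V,\ w_v^s>0. \tag{4}$$

We use the following result [8]. Given $M$ affine functions of $\lambda$ and a test that decides in time $\tau$ whether $\lambda\ge\lambda^*$, the least $\lambda\ge\lambda^*$ at which two distinct functions cross can be found in $O((M+\tau)\log M)$ time.

**Lemma 1** *Suppose that the distances between nodes are known, and that for any $\lambda\ge0$ we can find in time $\tau$ a solution meeting the balls (4), or report that none exists. Then (3) can be solved in $O((mnq'+\tau)\log(nq'))$ time.*

**Proof:** The minimum in (3) is attained by compactness. After testing $\lambda=0$, we may assume $\lambda^*>0$. The point at fraction $\xi$ of an edge $e=(a,b)$ lies in the ball with center $v$ and radius $\rho=(\lambda+c_s)/w_v^s$ if and only if

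$$\xi\le\frac{\rho-d^s(v,a)}{d_e^s}\quad\text{or}\quad \xi\ge1-\frac{\rho-d^s(v,b)}{d_e^s}.$$

Both bounds are affine in $\lambda$. Together with the constants 0 and 1, they give $O(mnq')$ functions. The order of their values determines which families of balls have a common site. If $\lambda^*$ were not a crossing, this order would be constant near $\lambda^*$, and a smaller value would be feasible. So $\lambda^*$ is a crossing, and [8] applies. □

In the rest of Section 3, lengths are certain and we write $d$ and $d_e$. For each node $v$, only the smallest ball (4) centered at $v$ matters. Let $r_v$ be its radius, or the total length of $G$ if there is no such ball. A *cover* is a set $X\subseteq F$ with $d(v,X)\le r_v$ for all $v$, and we seek a minimum cover. We assume $r_v\ge d(v,F)$ for all $v$, since otherwise there is none. We write $\sigma(v)$ for a site nearest to $v$.

### 3.3 Pieces and labels

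A *piece* is a nonempty set $P$ of edges together with two distinct nodes of $P$, its *terminals*, such that every node of $P$ incident with an edge outside $P$ is a terminal. The other nodes of $P$ are *inner* nodes.

An *assembly* is a rooted tree of pieces whose root is $E$ and whose leaves are the single edges. Each non-leaf piece $P$ is partitioned by its children, of which there are at least 2 and at most $k$. The terminals of the children are the *joints* of $P$, and we require that the terminals of $P$ be joints. An assembly has fewer than $2m$ pieces. By the definition of a piece, a joint is a terminal of every child that contains it.

**Lemma 2** *An assembly of $G$ can be computed in $O(m)$ time.*

**Proof:** Root the tree of blocks at any block. In each block choose an edge, incident with the cut node leading to the parent block if there is one. The ends of this edge will be the terminals of the block.

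If the block has several edges, root its tree of split components at the component containing the chosen edge. Each component defines a piece, made of the real edges in its subtree. For a non-root component, the terminals are the ends of the virtual edge shared with its parent. The children correspond to all the other edges of the component.

We now attach the blocks from the bottom up. Let $P'$ be the finished piece of a block hanging at the cut node $c$. Choose an edge $e$ of the parent block incident with $c$, and let $Q$ be the piece currently standing for $e$. Replace $Q$ by a piece with children $Q$ and $P'$, and with the ends of $e$ as terminals. The ancestors of $Q$ now also contain $P'$. All these sets remain pieces, because $P'$ meets the rest of $G$ only in $c$, and any piece of the parent block having $c$ as an inner node contains $e$. □

The *labels* of a node $x$ are the elements of

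$$T_x=\{r_v-d(v,x):v\in V\}\cap[\,d(x,F),\,r_x\,]. \tag{5}$$

This set has at most $n$ elements, the largest being $r_x$. A label will represent a promise that some facility lies within that distance of $x$.

**Lemma 3** *All the sets $T_x$ can be sorted in $O(k^3mn)$ time.*

**Proof:** Put $\rho_v(x)=r_v-d(v,x)$. If every path from $v$ to $x$ contains $a$ or $b$, then

$$\rho_v(x)=\max\{\rho_v(a)-d(a,x),\ \rho_v(b)-d(b,x)\}.$$

Hence, if a set of such nodes $v$ is sorted at $a$ and at $b$, we can sort it at $x$ in $O(n)$ time: we merge the two shifted lists and keep the larger entry of each node.

Going up the assembly, we sort in this way the nodes of each child of $P$ at each joint of $P$, and merge the results. Going down, we use the complete lists at the terminals of $P$ to add the nodes outside $P$ at each joint. Each piece takes $O(k^3n)$ time. □

### 3.4 The table of a piece

Let $P$ have terminals $u$ and $v$, let $A\subseteq\{u,v\}$, and let $y=(y_u,y_v)\in T_u\times T_v$. The piece must fulfil the promises at the terminals in $A$, and may rely on the promises at the other terminals. Formally, for $X\subseteq F$, put

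$$\delta(x)=\min\Big\{d(x,X),\ \min_{a\in\{u,v\}\setminus A}\big(d(x,a)+y_a\big)\Big\}, \tag{6}$$

where distances are taken in $G$ and an empty minimum is infinite. We say that $X$ *serves* $(P,A,y)$ if $\delta(x)\le r_x$ for every inner node $x$ and $\delta(a)\le y_a$ for every $a\in A$.

At a terminal in $A$ we call larger labels *better*. At a terminal outside $A$, smaller labels are better. A *staircase* is a subset of $T_u\times T_v$ that is closed under replacing a label by a better one. We store it in $O(n)$ space by recording, for each $y_u$, the worst admissible $y_v$, if any.

The *table* of $P$ is an integer function $\Phi_P(A,y)$, defined below. Its minimum over $y$ is denoted by $\kappa_P(A)$. Its values will be at most $\kappa_P(A)+2$, and each set $\{y:\Phi_P(A,y)\le g\}$ will be a staircase. A table therefore takes $O(n)$ space.

**Single edges.** For $e=(u,v)$, we define:

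- $\Phi_e(\emptyset,y)=0$.
- $\Phi_e(\{u\},y)=0$ if $y_u\ge d_e+y_v$, and 1 otherwise. The case $A=\{v\}$ is symmetric.
- $\Phi_e(\{u,v\},y)=1$ if the following condition holds, and 2 otherwise. In the absolute case, the condition is $y_u+y_v\ge d_e$. In the discrete case, it is that $y_u\ge d_e+d(v,F)$ or $y_v\ge d_e+d(u,F)$.

**Other pieces.** A *pattern* $\pi$ of $P$ chooses, for each child $Q$, a set $A_Q$ of terminals of $Q$ and a budget

$$g_Q\in\{\kappa_Q(A_Q),\ \kappa_Q(A_Q)+1,\ \kappa_Q(A_Q)+2\}.$$

The sets $A_Q$ must be disjoint, and their union must contain every joint other than $u$ and $v$. There are at most $12^k$ patterns. The *type* of $\pi$ is $A=\{u,v\}\cap\bigcup_QA_Q$, and its *cost* is $g(\pi)=\sum_Qg_Q$.

A *realization* of $\pi$ gives each joint $a$ a label $z_a\in T_a$ so that

$$\Phi_Q(A_Q,z)\le g_Q\quad\text{for every child }Q, \tag{7}$$

where $z$ is restricted to the terminals of $Q$. Let $Y_\pi$ be the set of pairs $y$ that are at least as good as $(z_u,z_v)$, with respect to $A$, for some realization $z$. This set is a staircase.

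Let $\kappa_P(A)$ be the least cost of a realizable pattern of type $A$. Such a pattern exists, since (7) always holds with the largest budgets. We set

$$\Phi_P(A,y)=\min\Big\{\kappa_P(A)+2,\ \min\{g(\pi):\pi\text{ has type }A,\ y\in Y_\pi\}\Big\}. \tag{8}$$

This function has the properties announced above, and it takes the value $\kappa_P(A)$ at the best pair of labels.

**Lemma 4** *The table of $P$ can be computed from the tables of its children in $O(k\,12^kn)$ time.*

**Proof:** The union of two staircases takes $O(n)$ time, so it suffices to compute each $Y_\pi$ in $O(kn)$ time.

Introduce a Boolean variable $[z_a\ge t]$ for each joint $a$ and each $t\in T_a$. Add the implications between consecutive thresholds, and the unit clause $[z_a\ge\min T_a]$. The statement that $z_a$ lies in a given initial or final segment of $T_a$, possibly empty, is then a literal.

Consider a child with terminals $a,b$. For $t\in T_a$, let $J(t)$ be the segment of labels of $b$ that satisfy (7) together with $t$. Since (7) defines a staircase, it is equivalent to the clauses

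$$(z_a\text{ is }t\text{ or worse})\ \Rightarrow\ (z_b\in J(t)),\qquad t\in T_a.$$

So the realizations of $\pi$ are the satisfying assignments of a 2-SAT formula $\Psi$ of size $O(kn)$. We test $\Psi$ in linear time [2]. If it is unsatisfiable, $Y_\pi$ is empty.

Assume that $\Psi$ is satisfiable. Let $\alpha_i$ be the literal stating that $z_u$ is the $i$-th best label or worse, and define $\beta_j$ likewise for $v$. The pair of labels with ranks $(i,j)$ lies in $Y_\pi$ if and only if $\Psi\wedge\alpha_i\wedge\beta_j$ is satisfiable. Let $L_i$ be the set of literals reachable from $\alpha_1,\dots,\alpha_i$ in the implication graph of $\Psi$, and let $L'_j$ be the set reachable from $\beta_1,\dots,\beta_j$.

As in [11], the formula $\Psi\wedge\alpha_i\wedge\beta_j$ is satisfiable if and only if $L=L_i\cup L'_j$ contains no two opposite literals. The condition is necessary because the formula implies all of $L$. For sufficiency, take a satisfying assignment of $\Psi$ and modify it to make all of $L$ true. A clause containing a literal whose negation is in $L$ has its other literal in $L$. Every other clause keeps its true literal.

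The sets $L_i$ are nested. One graph search, resumed from $\alpha_1,\alpha_2,\dots$, thus gives for each literal the first $i$ at which it is reached. A second search does the same for the sets $L'_j$. Each pair of opposite literals then excludes at most four sets of the form $\{(i,j):i\ge i_0,\ j\ge j_0\}$. We record the least $j_0$ for each $i_0$ and take prefix minima. This gives $Y_\pi$ in $O(kn)$ time. □

The next two lemmas show that the root table gives the size of a minimum cover.

**Lemma 5** *For all $P$, $A$ and $y$, some set of at most $\Phi_P(A,y)$ sites serves $(P,A,y)$.*

**Proof:** We use induction on the assembly. For an edge, value 0 is achieved by the empty set, and the set $\{\sigma(a):a\in A\}$ always serves. It remains to treat $A=\{u,v\}$ with value 1. In the absolute case, some point of the edge is within $y_u$ of $u$ and within $y_v$ of $v$. In the discrete case, $\sigma(v)$ or $\sigma(u)$ serves.

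For a non-leaf piece, first let $y\in Y_\pi$, with $\pi$ of type $A$, and let $z$ be a corresponding realization. For each child $Q$, take a set $X_Q$ of at most $g_Q$ sites serving $(Q,A_Q,z)$. Let $X$ be their union, and let $\delta$ be given by (6) for $X$ and $(P,A,y)$. Note that $\delta(x)\le d(x,x')+\delta(x')$ for all $x,x'$.

We claim that $\delta(a)\le z_a$ for every joint $a$, and prove it in increasing order of $z_a$. If $a\in\{u,v\}\setminus A$, then $\delta(a)\le y_a\le z_a$. Otherwise $a\in A_Q$ for some child $Q$. Then either $d(a,X_Q)\le z_a$, which proves the claim, or $d(a,b)+z_b\le z_a$ for the other terminal $b$ of $Q$. In the second case $z_b<z_a$, because lengths are positive, and so $\delta(a)\le d(a,b)+\delta(b)\le z_a$.

The claim gives $\delta(a)\le r_a$ at all joints, and $\delta(a)\le z_a\le y_a$ for $a\in A$. An inner node $x$ of a child $Q$ has either $d(x,X_Q)\le r_x$ or $d(x,b)+z_b\le r_x$ for a joint $b$. In both cases $\delta(x)\le r_x$. So $X$ serves $(P,A,y)$ with at most $g(\pi)$ sites.

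Finally, suppose that $\Phi_P(A,y)=\kappa_P(A)+2$. By the case just treated, at most $\kappa_P(A)$ sites serve $(P,A,y')$, where $y'$ is the best pair. Add $\sigma(u)$ and $\sigma(v)$. By (5), these two sites fulfil every possible promise at $u$ and $v$, including those of $y'$ and $y$. The enlarged set therefore serves $(P,A,y)$. □

**Lemma 6** *Let $u,v$ be the terminals of the root piece $E$. A minimum cover has exactly $\Phi_E(\{u,v\},(r_u,r_v))$ sites.*

**Proof:** A set serving $(E,\{u,v\},(r_u,r_v))$ is a cover, so Lemma 5 gives one inequality. For the other, let $X$ be any cover.

We assign an incident edge $e(x)$ to each node $x$. If $x$ has a neighbor $x'$ with $d(x,X)=d_{xx'}+d(x',X)$, choose one such neighbor as the *parent* of $x$, and let $e(x)=(x,x')$. Otherwise call $x$ a *source*. If a source $x$ is in $X$, let $f(x)=x$ and let $e(x)$ be any incident edge. For any other source, a shortest path from $x$ to $X$ ends in the interior of its first edge. Let $e(x)$ be this edge and $f(x)$ the facility reached.

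The parent relation defines a forest. If $x''$ is a descendant of $x$, the forest path between them has length $d(x'',X)-d(x,X)\le d(x'',x)$, so it is a shortest path. Put

$$y_x=\min\{r_{x''}-d(x'',x):\ x''=x\text{ or }x''\text{ is a descendant of }x\}.$$

Then $d(x,X)\le y_x\le r_x$, so $y_x\in T_x$. Moreover $y_x\ge d_{xx'}+y_{x'}$ when $x'$ is the parent of $x$.

For a piece $P$, let $A_P$ be the set of its terminals $a$ with $e(a)\in P$. For an edge $e$, let $X_e=\{f(x):x\text{ is a source},\ e(x)=e\}$. The sets $X_e$ are disjoint subsets of $X$. We check that $\Phi_e(A_e,y)\le|X_e|$.

- If $A_e$ is empty, or consists of one node that is not a source, the value is 0.
- If $A_e$ consists of one source, the value is at most $1=|X_e|$.
- If $A_e=\{a,b\}$ and $a$ is not a source, then $b$ is its parent and is a source. Since $y_a\ge d_e+y_b$, the value is $1=|X_e|$.
- If $A_e$ consists of two sources $a,b$, either $|X_e|=2$, or $f(a)=f(b)$ is interior to $e$. In the latter case, which is absolute, $y_a+y_b\ge d(a,X)+d(b,X)=d_e$ and the value is 1.

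For a non-leaf piece $P$, the sets $A_Q$ and the budgets $\Phi_Q(A_Q,y)$ form a pattern of type $A_P$. Indeed, every inner joint $a$ has $e(a)\in P$, and this edge lies in exactly one child. The labels $y$ realize this pattern, so $\Phi_P(A_P,y)\le\sum_Q\Phi_Q(A_Q,y)$. Since $(r_u,r_v)$ is the best pair for $A_E=\{u,v\}$, induction gives

$$\Phi_E(\{u,v\},(r_u,r_v))\le\Phi_E(A_E,y)\le\sum_e|X_e|\le|X|.\qquad\square$$

### 3.5 Algorithm

**Procedure** *Cover*$(r)$

1. Compute the sorted label sets (Lemma 3).
2. **For all** pieces, from the leaves to the root, compute the table (Lemma 4).
3. Read the size of a minimum cover at the root (Lemma 6), and recover the cover.

**Algorithm**

1. *Preprocessing.* Compute the distances between nodes and an assembly of $G$.
2. *Scenario optima.* **For all** $s\in S$, compute $D^{*s}$ by Lemma 1, with *Cover* as the test.
3. *Robust p-center.* Apply Lemma 1 with $S'=S$ and $c_s=D^{*s}$, with the same test.

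**Theorem 1** *With $q$ scenarios on the node weights and certain edge lengths, the minmax regret p-center problem, absolute or discrete, can be solved in $O(k\,12^k\,mnq\log(nq))$ time for any $p$.*

**Proof:** Correctness follows from Lemmas 1 and 6. By Lemmas 3 and 4, all tables take $O(k\,12^kmn)$ time.

To recover a cover, we follow the proof of Lemma 5 from the root. Given $(P,A,y)$ with value $\kappa_P(A)+2$ at a non-leaf piece, we first output $\sigma(u),\sigma(v)$ and replace $y$ by the best pair. In every case we then find a pattern attaining the value, solve its formula with the two unit clauses given by $y$, and pass the realization to the children. This takes no longer than computing the tables.

Phase 1 takes $O(mn\log n)$ time. Phase 2 takes $O(k\,12^kmn\log n)$ time per scenario. In phase 3, each test needs an additional $O(nq)$ time to compute the radii, so the phase takes $O((mnq+k\,12^kmn)\log(nq))$ time. □

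The exponential dependence on $k$ is necessary under ETH. With unit weights and lengths, the absolute p-center has cost at most 1 exactly when $G$ has a dominating set of size at most $p$. ETH excludes $2^{o(n+m)}$ time for that problem [9], and $k\le\max\{3,m\}$. It therefore excludes $2^{o(k)}n^{O(1)}$ time, even for $q=1$.

The restriction to two terminals is also necessary, unless FPT = W[1]. The networks in the next statement can be assembled from pieces with at most three terminals, each having a number of children bounded in terms of $h$.

**Proposition 1** *The deterministic weighted absolute p-center problem is W[1]-hard with respect to $h$ on networks with $h$ distinguished nodes in which every other node has at most three neighbors, all distinguished.*

**Proof:** We reduce from Multicolored Clique [9]. Use one variable for each color class, to select a vertex, and one for each pair of classes, to select an edge. Number the choices of each variable from 1, and let $L$ exceed all these numbers. Unit clauses bounding each variable, and the clauses $(x\le j\vee x\ge j+1)$, force the variables to take valid integer values. If edge $j$ of variable $x$ has vertex $i$ of variable $x'$ as an end, add

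$$(x\le j-1\vee x\ge j+1\vee x'\le i),\qquad(x\le j-1\vee x\ge j+1\vee x'\ge i).$$

The system is satisfiable exactly when the clique exists.

For each variable $x$, create an edge $(a_x,b_x)$ of length $L$, whose ends are distinguished and have radius $L$. For each clause, create a node of radius $3L$. Join it to $a_x$ by an edge of length $3L-j$ for a literal $x\le j$, and to $b_x$ by an edge of length $2L+j$ for a literal $x\ge j$. Let the weights be the inverses of the radii, and let $p$ be the number of variables.

Clause edges have length at least $2L$. A solution of cost at most 1 must therefore place exactly one facility on each edge $(a_x,b_x)$. Read its distance from $a_x$ as the value of $x$. A path of length at most $3L$ from a clause node to a facility uses only one clause edge, so the node is covered exactly when one of its literals holds. Finally, $h=2p$ depends only on the number of colors. □

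## 4 Uncertain edge lengths

We now let lengths depend on the scenario, and consider the absolute case. The *core* of $G$ is obtained by repeatedly deleting nodes of degree at most one. Let $\ell$ be the largest number of leaves of a spanning tree of the core, with $\ell=0$ if $G$ is a tree. This number governs the complexity.

The *branch nodes* are the nodes of degree at least 3 in the core. If the core is a cycle, we choose one of its nodes as the branch node. The branch nodes cut the core into *chains*. A chain is *long* if it has an interior node.

**Lemma 7** *Let $G$ have cyclomatic number $\mu\ge1$.*

*(i) There are at most $4\ell$ branch nodes and at most $5\ell$ long chains, and $\ell/2\le\mu\le8\ell^2+5\ell$.*

*(ii) There are a subtree $Z$ of $G$ and $t\ge\ell/2$ nodes outside $Z$, each having two edges to $Z$.*

**Proof:** (i) A connected graph with $\nu\ge1$ nodes of degree different from 2, and at least one edge, has a spanning tree with at least $(\nu-2)/4+2$ leaves [5]. So the number $\nu$ of branch nodes is at most $4\ell$; this also holds for a cycle. Connect the branch nodes by $\nu-1$ chains and delete an end edge from every other chain. We get a spanning tree of the core with a leaf on each of the other long chains. Hence there are at most $\nu-1+\ell\le5\ell$ long chains. There are at most $\nu^2/2$ other chains, and $\mu$ is at most the number of chains. Finally, each leaf of a spanning tree of the core is incident with one of the $\mu$ non-tree edges, so $\ell\le2\mu$.

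(ii) Take a spanning tree of the core with $\ell$ leaves. Properly 2-color a spanning forest of the graph of non-tree edges. At least half of the leaves have the same color, and each of them has a non-tree edge to a node of the other color. Let $Z$ be the tree without these leaves. Each removed leaf also has its tree edge to $Z$. □

**Theorem 2** *Consider the absolute minmax regret p-center problem with scenarios on weights and lengths.*

*(a) It can be solved in $(nq)^{O(\ell+1)}$ time.*

*(b) Under ETH, there is a constant $\gamma>0$ such that, for every fixed graph $G$ with $\ell\ge1/\gamma$, the instances on $G$ cannot be solved in $O(I^{\gamma\ell})$ time, where $I$ is the input size. This holds even if the weights are certain.*

**Proof of (a):** By Lemma 1, it suffices to find a minimum set of points meeting the balls (4). Each ball is closed and connected, contains a node, and meets each edge in at most two intervals. Subdivide the edges at the ends of these intervals. Any point can be moved to a vertex of the subdivision without leaving a ball. We must therefore hit connected vertex sets in a graph with $O(mnq)$ vertices.

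Let $x$ be a vertex of degree one. If $\{x\}$ is one of the sets, select $x$ and discard all sets containing it. Otherwise every set containing $x$ also contains its neighbor, so we may remove $x$ from all sets. In both cases, delete $x$. This rule solves the problem on a forest. In general, it reduces the graph to the subdivided core. Each remaining set is connected and contains a node of the core, namely its center or the node where the tree containing its center is attached.

Let $X$ be a minimum hitting set of the remaining family, and let $X_0$ be its points that are not interior to a long chain. Every set meeting $X_0$ contains a branch node. We could thus replace $X_0$ by all the branch nodes, and so $|X_0|\le4\ell$. Add to $X_0$ the first and last points of $X$ in the interior of each long chain. The resulting set $Y\subseteq X$ has at most $14\ell$ points. By connectivity, it meets every set containing a branch node.

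We enumerate all vertex sets $Y$ with these two properties. The sets missed by $Y$ lie in the interiors of the chains, which form a forest, and we hit them optimally by the rule above. The smallest set found is optimal. □

**Proof of (b):** Take $Z$ and nodes $u_1,\dots,u_t$ as in Lemma 7(ii). We will have $\gamma\le1/4$, so $t\ge2$. Let $e_i$ and $f_i$ be two edges from $u_i$ to $Z$, and fix a node $o$ of $Z$.

*Construction.* Given a 3-SAT formula with $N$ variables, split them into $t$ groups of size $\lceil N/t\rceil$, adding unused variables if needed. Number the assignments of each group from 1 to $K=2^{\lceil N/t\rceil}$. A *conflict* is a tuple $(a_i)_{i\in C}$ of assignments that falsifies a clause, where $C$ is the set of groups occurring in that clause. Each clause has at most $K^3$ conflicts. The formula is satisfiable exactly when some vector in $\{1,\dots,K\}^t$ extends no conflict.

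Let $p=t$. Give weight 1 to $o$, weight 5 to each $u_i$, and weight 0 to the other nodes. The edges of $Z$ have length $1/(10n)$. Let $h_i$ and $h'_i$ be the distances in $Z$ from $o$ to the ends of $e_i$ and $f_i$; both are less than $1/10$. Put $\varepsilon=1/(10K)$. Every edge outside $Z$ has length 2, with the following exceptions.

- For each $i$ there is a scenario $s_i$, in which $e_i$ has length $(1-h_i)/(1-\varepsilon)$.
- For each conflict $(a_i)_{i\in C}$ there is a scenario in which, for $i\in C$, the edges $e_i$ and $f_i$ have respective lengths

$$\theta_i=\frac{1-h_i}{1-(a_i+1)\varepsilon}\qquad\text{and}\qquad1-h'_i-(a_i-1)\varepsilon\theta_i.$$

Since $(a_i+1)\varepsilon\le3/20$, we have $9/10<\theta_i\le20/17$. All lengths outside $Z$ lie in $(3/4,2]$.

*Some solution has cost at most 1 in every scenario if and only if the formula is satisfiable.* Suppose that $X$ is such a solution. A point within $1/5$ of $u_i$ lies, in any scenario, less than halfway along an edge leaving $u_i$. These regions are disjoint. So $X=\{x_1,\dots,x_t\}$, where $x_i$ is within $1/5$ of $u_i$ in every scenario.

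If all edges at $u_j$ have length 2, then $x_j$ is at distance at least $9/5$ from $o$. In scenario $s_i$, node $o$ must therefore be served by $x_i$. This forces $x_i$ to lie on $e_i$, at a fraction $\xi_i\ge\varepsilon$ from $u_i$. In a scenario $s_j$ with $j\ne i$, the edge $e_i$ has length 2, which forces $\xi_i\le1/10=K\varepsilon$.

In the scenario of a conflict $(a_i)_{i\in C}$, only the facilities $x_i$ with $i\in C$ can serve $o$. Their distances from $o$, through $f_i$ or directly along $e_i$, are

$$1+\theta_i\min\{\xi_i-(a_i-1)\varepsilon,\ (a_i+1)\varepsilon-\xi_i\}. \tag{9}$$

This exceeds 1 exactly when $|\xi_i-a_i\varepsilon|<\varepsilon$. Hence the vector $(\lfloor\xi_i/\varepsilon\rfloor)_i$ extends no conflict. Conversely, if $(a_1,\dots,a_t)$ extends no conflict, place $x_i$ at fraction $a_i\varepsilon$ of $e_i$. The same calculations show that the cost is at most 1 in every scenario.

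*From cost to regret.* There are $t+1$ nodes of positive weight and $t$ facilities. So $D^{*s}$ is the minimum of $w_aw_b\,d^s(a,b)/(w_a+w_b)$ over pairs of these nodes, which is easy to compute. In every scenario some $u_i$ is within $20/19$ of $o$, and thus $D^{*s}\le\frac56\cdot\frac{20}{19}<1$. Multiply all lengths of scenario $s$ by $1/(1-D^{*s})$. A solution now has regret at most 1 under $s$ exactly when its former cost was at most 1. The value of (2) is therefore at most 1 exactly when the formula is satisfiable.

*Running time.* For fixed $G$, the instance has size $2^{3N/t}N^{O(1)}$ and is built within the same bound. If $\gamma\ell\ge1$, an $O(I^{\gamma\ell})$ algorithm would solve 3-SAT in $2^{6\gamma N}N^{O(1)}$ time, since $\ell\le2t$. This contradicts ETH for $\gamma=\min\{\eta/7,1/4\}$. □

**Corollary 1** *Assume ETH, and let $\mathcal G$ be any class of connected simple graphs. The absolute minmax regret p-center problem with scenarios on weights and lengths is polynomially solvable on $\mathcal G$ if and only if the cyclomatic number is bounded on $\mathcal G$.*

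**Proof:** By Lemma 7(i), the cyclomatic number is bounded exactly when $\ell$ is. If so, Theorem 2(a) applies. If not, any polynomial algorithm contradicts Theorem 2(b) on a graph of $\mathcal G$ with $\ell$ large enough. □

Applied to $t=N$ triangles sharing a node, the reduction is polynomial. So the problem with uncertain lengths is NP-hard on cacti, although these have $k=3$.

## 5 An illustrative example

Let $G$ be the cycle $v_1v_2v_3v_4$ with four edges of length 12. We consider the absolute case, with $p=2$ and the two scenarios of Table 1.

| weights | $v_1$ | $v_2$ | $v_3$ | $v_4$ |
|---|---|---|---|---|
| $s_1$ | 1 | 1 | 3 | 3 |
| $s_2$ | 1 | 2 | 2 | 1 |

Table 1: Node weights in the example

The scenario optima are 9 and 8. For $\lambda=6$, the radii are $(r_1,r_2,r_3,r_4)=(14,7,5,5)$. Split the cycle into the pieces $P=v_2v_1v_4$ and $Q=v_2v_3v_4$. The labels of their terminals are $T_{v_2}=\{2,7\}$ and $T_{v_4}=\{2,5\}$.

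Take the pattern with $A_P=\emptyset$, $g_P=0$, $A_Q=\{v_2,v_4\}$ and $g_Q=2$. Piece $P$ needs no facility if $v_1$ is served through one of its terminals, which gives the clause $(z_{v_2}\le2\vee z_{v_4}\le2)$. Piece $Q$ can do with two facilities only if $v_2$ and $v_3$ share one, which gives $z_{v_2}\ge7$. The realization $z_{v_2}=7$, $z_{v_4}=2$ yields a facility at $v_4$ and one on $(v_2,v_3)$ at distance 7 from $v_2$. The costs of this solution are 15 and 14, so both regrets equal 6.

For $\lambda<6$, the balls around $v_2$, $v_3$ and $v_4$ are pairwise disjoint. The minmax regret is therefore 6.

## 6 Conclusions

The two kinds of scenarios have very different effects on the p-center problem. With uncertain weights, any number of facilities can be located in $O(mnq\log(nq))$ time on networks whose 3-connected components have bounded size, however many cycles they contain. With uncertain lengths, and under ETH, the absolute problem is polynomial only on classes of graphs that differ from trees by a bounded number of edges. The tree problem suggested in [1] is polynomial in both models.

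Two questions remain open. The first is whether series-parallel networks admit an algorithm that is subquadratic in $n$. The second is to classify the discrete case under uncertain lengths, since the proof of Theorem 2(b) relies on facilities placed inside edges.
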